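# A nested subspace method for curved valleys and the quasi-polynomial cost of outlying Hessian eigenvalues in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate gradient methods are often combined with a subspace iteration in order to cope with a few large Hessian eigenvalues. We ask how much any such device can gain on nonconvex functions. We assume that, near the initial level set, all Hessian eigenvalues are bounded in absolute value by $L_0+L_1\|\nabla f\|$, except for at most $m$ positive ones, which may be $\kappa$ times larger. This covers curved valleys, such as those of penalty functions with regular constraints. The usual bound on the evaluations that the gradient method needs to find an approximate stationary point is proportional to $\kappa$. We give a deterministic method which, given these parameters, replaces the factor $\kappa$ by $(m\log\kappa)^{O(\log\log\kappa)}$, in any dimension and without a Lipschitz condition on the Hessian. We also prove that no deterministic method attains a factor polynomial in $m$ and $\log\kappa$. When $m$ lies between two fixed positive powers of $\log\kappa$, the optimal deterministic factor is $(\log\kappa)^{\Theta(\log\log\kappa)}$.

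**Keywords** Unconstrained optimization · Subspace iteration · Curved valley · Outlying eigenvalues · Evaluation complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable and bounded below, with gradient $g$. We deal with the problem

$$\text{minimize } f(x),$$

and count the evaluations of $f$ and $g$ needed to reach a point with $\|g(x)\|\le\varepsilon$ from a given point $x_0$. Norms are Euclidean, and $\Delta=f(x_0)-\inf f$.

For large $n$, a common choice is the iteration $x_{k+1}=x_k+\alpha_kd_k$ with a conjugate gradient direction. Extending the method of Narushima, Yabe and Ford [14], Al-Baali, Narushima and Yabe [1] studied the three-term directions

$$d_k=-g_k+\beta_kd_{k-1}+\eta_kp_k,\qquad g_k^Td_k=-\gamma_k\|g_k\|^2, \tag{1.1}$$

and proved global convergence on nonconvex functions under suitable conditions on the parameters. Their best numerical results came from hybrid methods which add to (1.1) the subspace iteration and preconditioning step of Hager and Zhang [9]. These devices are activated when the gradients keep returning to a subspace of low dimension. The hybrid methods were not analysed in [1]. Our interest is in the question behind them: how much of the ill-conditioning of a nonconvex function can such devices remove?

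On a convex quadratic function, each large outlying eigenvalue costs the conjugate gradient method at most one extra iteration [16, Sect. 5.1]. Luenberger [13] used this fact to obtain, for penalty functions, an asymptotic rate that does not deteriorate with the penalty parameter. Away from the solution, however, a penalty function has a narrow curved valley. The eigenvectors of the large eigenvalues turn with the valley, and on its walls there is negative curvature proportional to the gradient.

To describe this situation, let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ be the eigenvalues of $\nabla^2f(x)$, with $\lambda_j(x)=0$ for $j>n$. We require

$$-\ell(x)\le\lambda_n(x),\qquad \lambda_{m+1}(x)\le\ell(x),\qquad \lambda_1(x)\le\kappa\,\ell(x),\qquad \ell(x)=L_0+L_1\|g(x)\|. \tag{1.2}$$

For $\kappa=1$ this is the $(L_0,L_1)$-smoothness of Zhang et al. [18]. Put

$$K=L_1+L_0/\varepsilon .$$

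A normalized gradient method needs $O(1+\kappa K\Delta/\varepsilon)$ evaluations. We prove the following two results.

- If (1.2) holds within distance $1/K$ of the initial level set, a deterministic method that is given $m$, $\kappa\ge4$, $K$ and $\varepsilon$ needs at most
$$(1+K\Delta/\varepsilon)\,(Cm\log^2\kappa)^{\lceil\log_2\log_2\kappa\rceil+2}$$
evaluations, where $C$ is an absolute constant (Theorem 1). For fixed $m$, the second factor is $\kappa^{o(1)}$.
- Every deterministic method needs more than $\binom{m-1}{J}$ evaluations on some function satisfying (1.2) with $K\Delta/\varepsilon\le12$, provided that $1\le J<m$ and $\log\kappa\ge CmJ2^J\log m$ (Theorem 2). This applies to every deterministic choice of the parameters in (1.1), the line search, the subspace iteration and the preconditioner.

Thus the cost of the outlying eigenvalues is quasi-polynomial in $m$ and $\log\kappa$, and it is not polynomial.

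The closest global results known to us are those of Doikov, Stich and Jaggi [6] and Liu et al. [12]. They reduce the influence of the leading eigenvalues for nonconvex functions, but their bounds depend polynomially on the Lipschitz constant of the Hessian. For a curved valley that constant is itself of order $\kappa$. Zhang and Sra [19] and Lin and Zhang [11] use bundle methods for functions with a few unknown smooth pieces. These works rely on convexity or weak convexity, while under (1.2) the modulus of weak convexity may grow with $\kappa$. We know of no earlier bound under (1.2) that is subpolynomial in $\kappa$.

Several ingredients of our method come from earlier work. Alternating steps along a valley with returns to its floor goes back to Gelfand and Tsetlin [8], and minimization over a ball is used as a subroutine in [3]. Our subspace problem is a regularized version of the inscribed ellipsoid method [17]. Its penalty contains the trace–determinant function of [2], and a similar penalty occurs in [4].

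Section 2 states the method, and Sect. 3 bounds its cost. Section 4 proves the lower bound, and Sect. 5 gives examples. The results concern evaluation counts in exact arithmetic. They are not a convergence proof for the codes in [1].

## 2 A nested subspace method

Replacing $f(x)$ by $(K/\varepsilon)f(x/K)$, we may suppose that $\varepsilon=K=1$. Then $\Delta$ becomes $K\Delta/\varepsilon$, and (1.2) holds with $\ell$ replaced by

$$\omega(x)=1+\|g(x)\|. \tag{2.1}$$

We use this scaling in the algorithm and in the proofs of Sect. 3. We write $\mathcal B(z,r)$ for the closed ball with centre $z$ and radius $r$, and $\mathcal B=\mathcal B(0,1)$.

The basic procedure, BALL$(z,r,\theta)$, is designed to return a point $x$ such that

$$x\in\mathcal B(z,r),\qquad f(x)\le\min_{\mathcal B(z,(1-\theta)r)}f+\theta r. \tag{2.2}$$

It is a cutting plane method. In a ball of radius $r$, a plane orthogonal to a gradient may misplace the valley by a distance of order $r^2$, and the valley may be far thinner than that. We therefore first minimize $f$ over a small ball around each trial point, and take the resulting displacement as the normal of the cut. The small problem is solved by the same procedure. The radii decrease doubly exponentially, so the recursion has depth $O(\log\log\kappa)$.

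Let $P$ be a polyhedron with nonempty interior. For given $z$ and $\sigma>0$, the trial point is the component $w$ of the solution $(w,S)$ of

$$\Phi_\sigma(P)=\min\left\{\frac{\|w-z\|^2}{\sigma^2}+\psi(S)\ :\ S=S^T\succ0,\ \ w+\sigma S\mathcal B\subset P\right\}, \tag{2.3}$$

where $\psi(S)=\operatorname{tr}S^2-2\log\det S-n\ge0$. This convex problem has a unique solution. By its optimality conditions, $w-z$ lies in the span of the normals of $P$, and $S$ is the identity on the orthogonal complement. Hence (2.3) is a subspace problem whose dimension is at most the number of cuts.

**Procedure BALL$(z,r,\theta)$**

Step 0 Set $\rho=\theta r/4$, $M=2^{13}m\log(16/\theta)$, $\bar s=\lceil\log_4(4/\theta)\rceil$, $P=\mathbb R^n$ and $s=0$.

Step 1 Set $\sigma=2^{-s}r/\sqrt M$ and compute $w$ from (2.3).

Step 2 If $\|w-z\|\le r-\rho$, go to Step 3. Otherwise set $s:=s+1$, and go to Step 5 if $s>\bar s$ and to Step 1 if not.

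Step 3 If $\kappa\rho\le1/8$, let $a=g(w)/\|g(w)\|$ (any unit vector if $g(w)=0$) and $x=w-\rho a$. Otherwise let $x=\mathrm{BALL}(w,\rho,2^{-14}\theta^2)$ and $a=(w-x)/\rho$. Record $x$ and $f(x)$.

Step 4 If $a=0$, go to Step 5. Otherwise set $P:=P\cap\{y:a^T(y-w)\le0\}$. Go to Step 1 if fewer than $81M(\bar s+1)$ cuts have been made.

Step 5 Return a recorded point with the least value of $f$.

Each cut passes through an interior point of $P$, so the interior of $P$ stays nonempty. The first trial point is $z$, so at least one point is recorded. The nested subspace method (referred to as NSM) is as follows.

**Algorithm NSM**

Step 0 Set $J=\lceil\log_2\log_2\kappa\rceil$, $H=\lceil\log_2\kappa\rceil$, $\bar\theta=1/(10(H+1))$, $\bar r=2^{-11-12J}\bar\theta$ and $k=0$.

Step 1 Compute $x=\mathrm{BALL}(x_k,\bar r,\bar\theta)$. If $f(x)\le f(x_k)-\bar r/8$, set $x_{k+1}=x$ and $k:=k+1$, and repeat this step.

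Step 2 Set $z_0=x_k$ and $t_0=(1-\bar\theta)\bar r$. For $i=0,\dots,H-1$, compute
$$z'=\mathrm{BALL}(z_i,t_i/2,\bar\theta),\qquad z''=\mathrm{BALL}(z',t_i/2,\bar\theta).$$
Let $z_{i+1}=z_i$ if $f(z_i)-f(z')\le f(z')-f(z'')$, and $z_{i+1}=z'$ otherwise. Let $t_{i+1}=(1-\bar\theta)t_i/2$.

Step 3 Return $z_H$.

## 3 Convergence analysis

Throughout this section we make the following assumption, which is stated in the original scaling.

**Assumption 1** The function $f$ is twice continuously differentiable and bounded below. For an integer $m\ge1$ and constants $\kappa\ge4$, $L_0>0$ and $L_1\ge0$, condition (1.2) holds at all points within distance $1/K$ of the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$.

The first lemma gives a lower model which involves the gradient at the base point only, however large the gradients nearby may be. It is related to the notion of positive reach [7].

**Lemma 1** *If $\operatorname{dist}(u,\mathcal L)\le1/2$, then*

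$$f(y)\ge f(u)+g(u)^T(y-u)-4\omega(u)\|y-u\|^2\quad\text{for }\|y-u\|\le1/4, \tag{3.1}$$

$$f(y)\le f(u)+g(u)^T(y-u)+\kappa\omega(u)\|y-u\|^2\quad\text{for }\|y-u\|\le1/(8\kappa). \tag{3.2}$$

*Proof* Since $\|\nabla^2f\|\le\kappa\omega$, Gronwall's inequality gives $\omega\le e^{1/8}\omega(u)$ on $\mathcal B(u,1/(8\kappa))$. This yields (3.2).

For (3.1), define on the open ball $\|v\|<1/2$

$$\Psi(v)=\frac{f(u+v)-f(u)-g(u)^Tv}{\omega(u)}+\phi(v),\qquad\phi(v)=-\frac58\log(1-4\|v\|^2).$$

With $b=5/(1-4\|v\|^2)\ge5$, we have $\nabla\phi=bv$ and $\nabla^2\phi=bI+\frac85b^2vv^T$. Let $\|q\|<1/2$. At any point where $\nabla\Psi(v)=q$,

$$\frac{\omega(u+v)}{\omega(u)}\le1+\|q\|+b\|v\|, \tag{3.3}$$

and hence

$$\nabla^2\Psi(v)\succeq(b-1-\|q\|-b/2)I\succeq I. \tag{3.4}$$

So every critical point of $\Psi(v)-q^Tv$ is a nondegenerate local minimizer. This function tends to $+\infty$ at the boundary, and therefore each trajectory of its negative gradient flow converges to a critical point. The basins of attraction are open and disjoint, and they cover the ball. As the ball is connected, there is exactly one critical point $v(q)$, and it is the global minimizer.

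For $q=0$ we have $v(0)=0$, so $\Psi\ge0$. Since $\phi(v)\le4\|v\|^2$ for $\|v\|\le1/4$, we obtain (3.1). □

The next lemma removes the dependence on $n$. At every point and scale, one can move a long way in all but $4m$ directions and then restore the function value, up to a small error, by a short correction.

**Lemma 2** *Let $\operatorname{dist}(u,\mathcal L)\le1/2$ and $\delta>0$. There is a subspace $V$ with $\dim V\le4m$ such that, for every $v\perp V$ with $\|v\|^2\le\delta/(1920m)$, some point $y$ satisfies*

$$\|y-u-v\|\le4\delta,\qquad f(y)\le f(u)+5\omega(u)\delta .$$

*Proof* If $n<4m$, take $V=\mathbb R^n$. Otherwise use the notation of the preceding proof, and let

$$\Psi^*(q)=\max_v\{q^Tv-\Psi(v)\},\qquad\|q\|<1/2 .$$

This function is convex and nonnegative, with $\Psi^*(0)=0$. By (3.4) and the implicit function theorem it is of class $C^2$, with

$$\nabla\Psi^*(q)=v(q),\qquad\nabla^2\Psi^*(q)=\nabla^2\Psi(v(q))^{-1}\preceq I .$$

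For $\|q\|\le1/4$ it follows that $\|v(q)\|\le1/4$. At $v(q)$ we then have $b\le20/3$ and $\|\nabla^2\phi\|\le100/9$, and the right-hand side of (3.3) is at most $35/12$. By (1.2), at most $m$ eigenvalues of $\nabla^2\Psi(v(q))$ exceed $15$. Thus at most $m$ eigenvalues of $\nabla^2\Psi^*(q)$ are less than $1/15$.

Consider the convex body $D=\{q:\|q\|\le1/4,\ \Psi^*(q)\le\delta\}$, which contains $0$ in its interior. Choose $q_1,\dots,q_{4m}\in D$ so that the volume of the parallelepiped they span is maximal. Let $\eta>0$ be the least distance from one of these vectors to the span of the others, and let $V_0$ be the span for which it is attained. By maximality, every point of $D$ lies within distance $\eta$ of $V_0$. We claim that

$$\eta^2\le1920\,m\delta. \tag{3.5}$$

Let $A=[q_1,\dots,q_{4m}]$ and let $t^0$ be the centre of the cube $[0,1/(4m)]^{4m}$, which $A$ maps into $D$. Let $t$ maximize

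$$\Psi^*(At)-\frac{\eta^2}{60}\|t-t^0\|^2$$

over the cube. Suppose that $k$ coordinates of $t$ are not at their bounds. If $k>0$, let $\widehat A$ consist of the corresponding columns. The second-order necessary condition gives

$$\widehat A^T\nabla^2\Psi^*(At)\widehat A\preceq(\eta^2/30)I .$$

Hence $\|\widehat A\xi\|^2\le\frac12\eta^2\|\xi\|^2$ on a subspace of codimension at most $m$. So $(\widehat A^T\widehat A)^{-1}$ has at least $k-m$ eigenvalues that are not less than $2/\eta^2$. Each of its diagonal entries is the inverse squared distance from a column to the span of the other columns, and so is at most $1/\eta^2$. Comparing with the trace, we get $2(k-m)\le k$, that is, $k\le2m$.

At least $2m$ coordinates are therefore at their bounds, and $\|t-t^0\|^2\ge1/(32m)$. Comparison with $t^0$ gives $\delta\ge\Psi^*(At)\ge\eta^2/(1920m)$, which is (3.5).

Now put $V=V_0+\operatorname{span}\{g(u)\}$ and take $v$ as in the statement. By (3.5), $q^Tv\le\delta$ for $q\in D$. If $\|q\|\le1/4$ and $q\notin D$, then $\delta q/\Psi^*(q)\in D$ by convexity, so $q^Tv\le\Psi^*(q)$. In both cases $q^Tv-\Psi^*(q)\le\delta$.

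Let $q$ maximize $q^Tv-\Psi^*(q)$ over $\|q\|\le1/4$, and put $v'=v(q)$. Then $v-v'$ is a nonnegative multiple of $q$, and it vanishes unless $\|q\|=1/4$. Therefore

$$\delta\ge q^T(v-v')+\Psi(v')=\tfrac14\|v-v'\|+\Psi(v').$$

Since $\Psi\ge0$, we get $\|v-v'\|\le4\delta$ and $\Psi(v')\le\delta$. For $y=u+v'$, the relations $\phi\ge0$ and $g(u)^Tv=0$ give

$$f(y)\le f(u)+g(u)^T(v'-v)+\omega(u)\delta\le f(u)+5\omega(u)\delta. \qquad □$$

We next show that each cut increases (2.3) by a constant.

**Lemma 3** *Let $(w,S)$ solve (2.3), let $a\neq0$, and let $P'=P\cap\{y:a^T(y-w)\le0\}$. Then $\Phi_\sigma(P')>\Phi_\sigma(P)+1/9$.*

*Proof* We may take $z=0$ and $\sigma=1$. Use the coordinates $\xi$ given by $y=w+S\xi$, and put $T=S^2$. Any ellipsoid has the form $v+(I+E)\mathcal B$ in these coordinates, with $E$ symmetric and $I+E\succ0$. Up to a constant, its objective value is

$$\|w+Sv\|^2+\operatorname{tr}\big((I+E)T(I+E)\big)-2\log\det(I+E).$$

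The optimum for $P$ is $v=0$, $E=0$. The constraints active there are $u_i^Tv+\|(I+E)u_i\|\le1$, with unit vectors $u_i$. Slater's condition holds, so there are multipliers $\pi_i\ge0$ with

$$Sw+\sum\pi_iu_i=0,\qquad T+\sum\pi_iu_iu_i^T=I. \tag{3.6}$$

Now let $(v,E)$ be the optimum for $P'$. Feasibility gives $\zeta_i=-u_i^Tv-u_i^TEu_i\ge0$. By (3.6), the increase of the objective is at least

$$2\sum\pi_i\zeta_i+v^TTv+2\sum_j\big(e_j-\log(1+e_j)\big),$$

where the $e_j$ are the eigenvalues of $E$. Suppose that the increase is at most $1/9$. Then all $e_j\le1/2$, and the last term is at least $\frac23\|E\|_F^2$. Hence

$$\sum\pi_i\zeta_i\le\frac1{18},\qquad v^TTv+\frac23\|E\|_F^2\le\frac19 .$$

Using (3.6) again, we have

$$v=Tv-\sum\pi_i\zeta_iu_i-\sum\pi_i(u_i^TEu_i)u_i .$$

Since $\sum\pi_iu_iu_i^T\preceq I$, the last sum has norm at most $(\sum\pi_i(u_i^TEu_i)^2)^{1/2}\le\|E\|_F$. Since $T\preceq I$, we have $\|Tv\|\le(v^TTv)^{1/2}$.

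On the other hand, $\xi=0$ is not interior to the new ellipsoid, so $\|v\|\ge1-\|E\|_F$. By the Cauchy–Schwarz inequality,

$$1\le(v^TTv)^{1/2}+2\|E\|_F+\frac1{18}\le\frac{\sqrt7}3+\frac1{18}<1,$$

a contradiction. □

We call BALL$(z,r,\theta)$ *admissible* if this call and all calls nested in it satisfy $0<\theta\le1/2$ and $0<r\le2^{-11}\theta$, and their balls lie within distance $1/2$ of $\mathcal L$. For such a call,

$$r^2\le2^{-9}\rho. \tag{3.7}$$

**Lemma 4** *Consider Step 3 of an admissible call, and suppose that the nested call, if one is made, satisfies (2.2). Then $\|x-w\|\le\rho$, $\|a\|\le1$ and*

$$a^T(y-w)\le-\rho/2\quad\text{for all }y\in\mathcal B(w,3r)\text{ with }f(y)\le f(x)-\rho. \tag{3.8}$$

*Proof* The first two statements are immediate. Let $y$ be as in (3.8).

Suppose first that $\kappa\rho\le1/8$, and put $\mu=\|g(w)\|$ and $\omega=1+\mu$. By (3.1) and (3.2),

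$$\mu\,a^T(y-w)-36\omega r^2\le f(y)-f(w)\le-\omega\rho+\omega\rho/8 .$$

With (3.7), this gives $\mu\,a^T(y-w)\le-\frac34\omega\rho$. Thus $\mu>0$, and (3.8) follows because $\omega\ge\mu$.

Otherwise put $\theta'=2^{-14}\theta^2$ and let $u$ minimize $f$ over $\mathcal B(w,(1-\theta')\rho)$. Write $g(u)=\mu e$ with $\mu\ge0$ and $\|e\|=1$, and let $\omega=1+\mu$. If $\mu>0$, then $u=w-(1-\theta')\rho e$. In all cases, (3.1) gives

$$f(y')\ge f(u)+\mu\,e^T(y'-w)+\mu(1-\theta')\rho-4\omega\|y'-u\|^2\quad\text{for }y'\in\mathcal B(w,3r). \tag{3.9}$$

By (2.2), $f(x)\le f(u)+\theta'\rho$. Taking $y'=y$ in (3.9), and using $\|y-u\|\le4r$ and (3.7), we obtain

$$\mu\,e^T(y-w)\le-\omega(1-\theta')\rho+64\omega r^2\le-\tfrac34\omega\rho .$$

In particular $\mu>0$. Taking $y'=x=w-\rho a$ in (3.9), and using $\rho\le2^{-11}\theta'$, we obtain

$$\mu(1-e^Ta)\le\omega(\theta'+16\rho)\le2\omega\theta' .$$

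Let $\chi=\omega/\mu\ge1$. Since $\|a\|\le1$, we have $\|e-a\|^2\le2(1-e^Ta)\le4\chi\theta'$, and so $\|e-a\|\le\chi\theta/64$. Therefore

$$a^T(y-w)\le-\frac34\chi\rho+\frac{3\chi\theta r}{64}=-\frac9{16}\chi\rho\le-\frac\rho2. \qquad □$$

**Lemma 5** *Every admissible call of BALL returns a point satisfying (2.2).*

*Proof* The radius decreases at least eightfold in each nested call, so the recursion is finite. We use induction on its depth, which makes Lemma 4 available. Take $z=0$. All recorded points lie in $\mathcal B(0,r)$. Let $f^\circ$ be the right-hand side of the inequality in (2.2), and suppose that all recorded values exceed $f^\circ$. We show that the procedure then cannot reach Step 5, which is a contradiction.

Put $r_1=r-\rho$ and $r_2=r-2\rho$. Let $u$ minimize $f$ over $\mathcal B(0,r_2)$. For $y\in\mathcal B(0,r-4\rho)$, the optimality of $u$ gives $g(u)^T(y-u)\ge2\rho\|g(u)\|$. Hence (3.1) and (3.7) yield

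$$f^\circ\ge f(u)+2\rho\|g(u)\|-16\omega(u)r^2+4\rho\ge f(u)+\omega(u)\rho+\rho .$$

Apply Lemma 2 at $u$ with $\delta=\rho/16\ge r^2$. For each $v\perp V$ with $\|v\|\le r/(44\sqrt m)$, it provides a point $y$ with

$$\|y-u-v\|\le\rho/4,\qquad f(y)\le f^\circ-\rho .$$

This point is within distance $3r$ of every $w$ that reaches Step 3. By (3.8), every cut has $a\ne0$ and retains all points $u+v+v'$ with $\|v'\|\le\rho/4$.

Let $S_0$ equal $(\theta/16)I$ on $V$ and $I$ on $V^\perp$. Since $2\sigma\le r/(44\sqrt m)$, we have at all times

$$u+2\sigma S_0\mathcal B\subset P,\qquad\psi(S_0)\le8m\log(16/\theta)\le M .$$

Let $\widehat w$ be the point of $P$ nearest to the origin. Its norm $d$ is at most $r_2$ and does not decrease as cuts are added. By convexity, $P$ contains $(\widehat w+u)/2+\sigma S_0\mathcal B$. Consequently

$$d^2\le\|w\|^2\le\sigma^2\Phi_\sigma(P)\le\tfrac12(d^2+r_2^2)+\sigma^2M. \tag{3.10}$$

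Whenever $s$ is increased, we have $\|w\|>r_1$. Then (3.10) gives

$$r_1^2-r_2^2<\sigma^2M=4^{-s}r^2,\qquad d^2>r_1^2-2\sigma^2M. \tag{3.11}$$

Since $r_1^2-r_2^2\ge\theta r^2/4$, the first inequality shows that $s$ never exceeds $\bar s$.

For each fixed $s$, we have

$$r_1^2/\sigma^2-8M\le\Phi_\sigma(P)\le r_1^2/\sigma^2+M .$$

The upper bound follows from (3.10). The lower bound holds for $s=0$ because its left-hand side is negative. For $s\ge1$ it follows from the second inequality in (3.11), applied to the preceding value of $s$. By Lemma 3, fewer than $81M$ cuts are made for each $s$. So none of the three exits to Step 5 is taken. □

We can now state the main result.

**Theorem 1** *Suppose that Assumption 1 holds. Then Algorithm NSM, applied after the scaling of Sect. 2, yields a point with $\|g(x)\|\le\varepsilon$ after at most*

$$\left(1+\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}{\varepsilon}\right)(Cm\log^2\kappa)^{\lceil\log_2\log_2\kappa\rceil+2} \tag{3.12}$$

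*evaluations of $f$ and $g$, where $C$ is an absolute constant. Every subspace problem has dimension $O(m\log^2\kappa)$.*

*Proof* Let $(r_j,\theta_j)$ be the parameters at depth $j$ of a call made by the algorithm. Then $r_0\le\bar r$, $\theta_0=\bar\theta$ and

$$r_{j+1}=\theta_jr_j/4,\qquad\theta_{j+1}=2^{-14}\theta_j^2 .$$

Thus $\theta_j\le2^{-2^j}$ and $r_{J+1}\le1/(8\kappa)$, so the depth is at most $J$. For $j\le J$ we have $r_j/\theta_j=2^{12j}r_0/\bar\theta\le2^{-11}$. All balls lie within distance $2\bar r$ of an iterate $x_k\in\mathcal L$. Hence every call is admissible, and Lemma 5 applies.

Step 1 of the algorithm is executed at most $1+8\Delta/\bar r$ times. We claim that in Step 2

$$f\ge f(z_i)-\nu_it_i\ \text{ on }\mathcal B(z_i,t_i),\qquad\text{where }1+\nu_i=\tfrac98(1-\bar\theta)^{-i-1}. \tag{3.13}$$

For $i=0$, this follows from (2.2) and the failure of the test in Step 1. Suppose that it holds for $i$. Since $z''\in\mathcal B(z_i,t_i)$, the two decreases compared in Step 2 add up to at most $\nu_it_i$. The call started at $z_{i+1}$ therefore decreases $f$ by at most $\nu_it_i/2$. By (2.2),

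$$f\ge f(z_{i+1})-(\nu_i+\bar\theta)t_i/2\quad\text{on }\mathcal B(z_{i+1},t_{i+1}),$$

which is (3.13) for $i+1$.

Because $(1-\bar\theta)^{H+1}\ge9/10$, we have $\nu_H\le1/4$. Also $t_H\le1/(8\kappa)$. Apply (3.2) to a steepest descent step of length $t_H$ from $z_H$ and compare with (3.13). This gives

$$\|g(z_H)\|\le\tfrac14+\tfrac18\big(1+\|g(z_H)\|\big),$$

and so $\|g(z_H)\|<1$.

It remains to count evaluations. A nested call is made only if $r_j>1/(8\kappa)$, and then $\theta_j>1/(8\kappa)$ as well. Thus $\log(16/\theta)=O(\log\kappa)$ in every call, and each call executes its Step 3 at most $C_1m\log^2\kappa$ times, for an absolute constant $C_1$. This also bounds the dimension of (2.3).

A call at depth zero therefore costs at most $2(C_1m\log^2\kappa)^{J+1}$ evaluations. There are at most $1+8\Delta/\bar r+2H$ such calls, and $1/\bar r=10(H+1)2^{11+12J}$. Enlarging the constant and undoing the scaling, we obtain (3.12). □

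## 4 A lower bound for deterministic methods

We now show that the exponent in (3.12) cannot be replaced by a constant. A deterministic method chooses each query point from the previous answers. Its first query is $x_0$, and its output counts as a query. An answer may contain $f$ and all its derivatives at the query point. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [15].

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $1\le J<m$ be integers and let $\log\kappa\ge CmJ2^J\log m$. For every deterministic method started at $x_0=0$, there is a nonnegative function $f\in C^\infty(\mathbb R^m)$ such that $f(x_0)\le6$, condition (1.2) holds everywhere with $L_0=L_1=1$, and $\|g\|>1$ at each of the first $\binom{m-1}{J}$ queries.*

*Proof* Put $Q=\binom{m-1}J$. Fix a smooth radial function $\varphi:\mathbb R^m\to[0,1]$ with $\varphi(0)=1$ and support in $\mathcal B(0,1/2)$. We can choose it so that its gradient and Hessian are bounded in norm by an absolute constant $C_0\ge1$. Define

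$$\xi=\frac1{2C_0mQ},\qquad\sigma_0=\frac1m,\qquad\sigma_{j+1}=\frac{\xi\sigma_j^2}{100Q^2},\qquad\tau=\sigma_J,\qquad W=\frac8\tau .$$

*The form of the function.* Let $U_{i,\pm}$ be independent random variables with a smooth density that is supported in $[0,1]$ and bounded by $2$. Define the regularized maximum (cf. [5])

$$h(c)=\mathbb E\max_{1\le i\le m,\ \pm}\{\pm W^ic_i+U_{i,\pm}\},\qquad c\in\mathbb R^m .$$

This function is smooth and convex, and $\Gamma(c)\le h(c)\le\Gamma(c)+1$, where $\Gamma(c)=\max_iW^i|c_i|$. As a function of its $2m$ arguments $\pm W^ic_i$, it has a positive semidefinite Hessian with diagonal entries at most $2$. Hence $\|\nabla^2h\|\le8mW^{2m}$.

We take

$$f(x)=\frac5W\,h(c(x)).$$

Initially $c(x)=x-e_1$, where $e_1$ is the first coordinate vector. In response to a query $x$, we may add to each of $c_2,\dots,c_m$ one bump

$$y\mapsto\xi\rho^2\varphi\big((y-x)/\rho\big),\qquad0<\rho\le1. \tag{4.1}$$

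After at most $Q$ queries, the sum of the bumps in one component is bounded by $1/(2m)$, and so are its gradient and Hessian. Therefore, for all $x$ and $p$,

$$\|c(x)-x+e_1\|\le\tfrac12,\qquad\|c'(x)-I\|\le\tfrac12,\qquad\Big\|\sum p_i\nabla^2c_i(x)\Big\|\le\tfrac12\|p\| .$$

For $p=(5/W)\nabla h(c(x))$ we have $\|g(x)\|\ge\|p\|/2$. The chain rule then gives

$$-\|g(x)\|\,I\preceq\nabla^2f(x)\preceq\big(18mW^{2m}+\|g(x)\|\big)I .$$

Since $Q\le m^J$, the recurrence for $\sigma_j$ gives $\log W=O(2^JJ\log m)$. Thus (1.2) holds if $C$ is large enough.

If $|c_i(x)|>\tau$ for some $i$, then $\Gamma=\Gamma(c(x))\ge8$. Also $\|c(x)\|\le2\Gamma/W$. By convexity,

$$\|\nabla h(c(x))\|\ge\frac{h(c(x))-h(0)}{\|c(x)\|}\ge\frac{7W}{16},$$

so that $\|g(x)\|\ge35/32$. Consequently

$$\|g(x)\|\le1\quad\Longrightarrow\quad|c_i(x)|\le\tau\ \text{ for all }i. \tag{4.2}$$

*The answers.* We maintain sets of queries $\mathcal A_1\subset\dots\subset\mathcal A_m$. The query $x_0=0$ is placed in all of them, and no bump is added for it. A later query with $\|x\|\ge4$ changes nothing. For a later query with $\|x\|<4$, we do the following for $i=m,m-1,\dots,2$.

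1. Let $\rho=\min\{1,\ 4-\|x\|,\ \operatorname{dist}(x,\mathcal A_i)\}$. If $|c_i(x)|<\xi\rho^2/2$, add (4.1) to $c_i$. In either case we now have
$$|c_i(x)|\ge\xi\rho^2/2. \tag{4.3}$$
2. Place $x$ in $\mathcal A_i$. If $|c_i(x)|>\tau$, leave the loop.

If the loop is never left in this way, we also place $x$ in $\mathcal A_1$. Every query is answered with the current function $f$.

These answers remain true for the final function. A new bump in $c_i$ vanishes near all earlier members of $\mathcal A_i$ and near all points of norm at least $4$. Any other earlier query $x$ belongs to some $\mathcal A_l$ with $l>i$ and $|c_l(x)|>\tau$, and $c_l$ is never changed near $x$ again. Since $|c_i(x)|\le6$ at all times,

$$W^l|c_l(x)|>8W^i>W^i|c_i(x)|+1 .$$

So $c_i$ has no influence on the maximum near $x$. Hence $f$ never changes in a neighbourhood of an earlier query. In particular, $f(x_0)\le5(W+1)/W\le6$.

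*The count.* From now on, $c$ and the sets $\mathcal A_i$ are those obtained after $Q$ queries. Let $N_i(j)$ be the largest size of a subset of $\mathcal A_i\cap\mathcal B(0,2+i/m)$ whose points are at least $\sigma_j$ apart. We claim that

$$N_i(j)\ge N_{i-1}(j)+N_{i-1}(j-1)-1\qquad(2\le i\le m,\ 1\le j\le J). \tag{4.4}$$

Take a set attaining $N_{i-1}(j-1)$. Starting at one of its points $x$, move repeatedly to an earlier query in $\mathcal A_i$ at distance less than $\sigma_{j-1}/(3Q)$, for as long as this is possible. We end at a point $x'\in\mathcal A_i$ with $\|x'-x\|<\sigma_{j-1}/3$. These end points lie in $\mathcal B(0,2+i/m)$ and are at least $\sigma_{j-1}/3\ge\sigma_j$ apart.

At most one end point is $x_0$. When any other end point $x'$ was queried, the radius in (4.3) was at least $\sigma_{j-1}/(3Q)$. Therefore

$$|c_i(x')|\ge\frac{\xi\sigma_{j-1}^2}{18Q^2}\ge5\sigma_j .$$

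On the other hand, $|c_i|\le\tau\le\sigma_j$ on $\mathcal A_{i-1}$, and $c_i$ is Lipschitz with constant $3/2$. Thus $x'$ is at distance at least $\sigma_j$ from all of $\mathcal A_{i-1}$. Adding these end points to a set attaining $N_{i-1}(j)$ proves (4.4).

Suppose finally that some query $x$ has $\|g(x)\|\le1$. By (4.2), it satisfies $1/2\le\|x\|\le2$, because $c_1$ contains no bumps and $\tau\le1/(2m)$. Again by (4.2), it belongs to $\mathcal A_1$. Together with $x_0$, it shows that $N_1(j)\ge2$ and $N_i(0)\ge2$ for all $i$ and $j$. Then (4.4) and Pascal's rule give

$$N_i(j)\ge1+\binom{i-1}{j}.$$

In particular $N_m(J)\ge Q+1$, although only $Q$ queries were made. This contradiction completes the proof. □

To compare the two theorems, let $F(m,\kappa)$ be the infimum of the numbers $F$ for which some deterministic method, given $m,\kappa,L_0,L_1$ and $\varepsilon$, reaches $\|g(x)\|\le\varepsilon$ within $F\cdot(1+K\Delta/\varepsilon)$ evaluations whenever Assumption 1 holds.

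**Corollary 1** *Fix $0<a\le b$. If $(\log\kappa)^a\le m\le(\log\kappa)^b$ and $\kappa\to\infty$, then*

$$F(m,\kappa)=(\log\kappa)^{\Theta(\log\log\kappa)},$$

*with constants depending only on $a$ and $b$. In particular, $F$ is not bounded by any polynomial in $m$ and $\log\kappa$.*

*Proof* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 in dimension $m'=\lfloor(\log\kappa)^{\min\{a,1/3\}}\rfloor\le m$, with $J=\lfloor\frac13\log_2\log\kappa\rfloor$. Its conditions hold for large $\kappa$. With $\varepsilon=1$ we have $K\Delta/\varepsilon\le12$, and hence

$$13F(m,\kappa)\ge\binom{m'-1}{J}\ge\Big(\frac{m'-1}J\Big)^J=(\log\kappa)^{\Omega(\log\log\kappa)}. \qquad □$$

The function in Theorem 2 is a known convex function composed with a map close to a translation. If that map were affine, classical cutting plane methods [15] would need a number of evaluations polynomial in $m$ and $\log\kappa$. The superpolynomial cost is thus caused by the bending of the valleys.

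## 5 Some examples of the objective function

Let

$$f(x)=f_0(x)+h(c(x)),\qquad c:\mathbb R^n\to\mathbb R^m,$$

where $f_0$, $h$ and $c$ are of class $C^2$, $h$ is convex and $f$ is bounded below. Suppose that there are positive constants $b_1,\dots,b_5$ and $\varrho$ such that, on the neighbourhood in Assumption 1 and for all $p\in\mathbb R^m$,

$$\|\nabla f_0\|\le b_1,\qquad\|\nabla^2f_0\|\le b_2,\qquad\Big\|\sum p_i\nabla^2c_i\Big\|\le b_3\|p\|,$$

$$b_4\|p\|\le\|c'(x)^Tp\|\le b_5\|p\|,\qquad\|\nabla^2h(c(x))\|\le\varrho .$$

For $p=\nabla h(c(x))$ we have $\|p\|\le(b_1+\|g(x)\|)/b_4$. The Hessian of $f$ is the sum of $c'^T\nabla^2h\,c'$, which is positive semidefinite of rank at most $m$, and a matrix of norm at most $b_2+b_3\|p\|$. Hence (1.2) holds with

$$L_0=b_2+\frac{b_1b_3}{b_4},\qquad L_1=\frac{b_3}{b_4},\qquad\kappa=4+\frac{\varrho\,b_5^2}{L_0}.$$

For fixed $m$, $b_1,\dots,b_5$, $\Delta$ and $\varepsilon$, Theorem 1 therefore gives $\varrho^{o(1)}$ evaluations. The method sees only $f$ and $g$, and is not given $c$ or $h$.

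This includes the penalty functions with $h(c)=\frac12\sum\varrho_ic_i^2$, where the weights $\varrho_i\in[0,\varrho]$ may have any relative sizes. Rosenbrock's function $(1-s)^2+\frac\varrho2(t-s^2)^2$, started at a fixed point of the parabola $t=s^2$, is an example with $m=1$. At a fixed small distance above the parabola it has negative curvature of order $\varrho$.

The first inequality in (1.2) cannot be weakened to $-\kappa\ell(x)\le\lambda_n(x)$. Hollender and Zampetakis [10] showed that deterministic methods need $\Omega(1/\varepsilon)$ evaluations for functions on $\mathbb R^2$ whose values and gradient Lipschitz constant are bounded by absolute constants. With $m=2$, $L_0=\varepsilon^2$ and $L_1=0$, this corresponds to a factor of order $\sqrt\kappa$.

## 6 Conclusion

Under Assumption 1, a nested subspace iteration reduces the factor paid for $m$ outlying Hessian eigenvalues from $\kappa$ to $(m\log\kappa)^{O(\log\log\kappa)}$, globally and independently of the dimension. No deterministic method, including any deterministic hybrid built on the three-term family, can reduce it to a polynomial in $m$ and $\log\kappa$.

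The two bounds match, up to a constant in the exponent, when $m$ is polynomially related to $\log\kappa$. The exact order for other values of $m$ remains open, as does the lower bound for randomized methods. The constants in Algorithm NSM were chosen for the proofs and are too large for computation, and we report no numerical experiments.
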